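# Sampling Noise Keeps Residual-Controlled Multiplier Learning Feasible: A Cubic Threshold and an Airy Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Primal–dual methods build their multipliers from constraint violations, so they are not expected to keep their iterates feasible. With exact constraint values and empty memory, Residual-Controlled Multiplier Learning (RCML) exerts no pressure until it has left the feasible set. We show that mini-batch noise changes this. Let $\alpha$ be the primal stepsize and $\tau$ the product of the memory gain and the pressure scale. For smooth, possibly nonconvex problems, if $\tau$ is small and $\alpha\lesssim\tau^3/\log^2(T/\tau)$, then all $T$ iterates of the unmodified method are strictly feasible with high probability, even at batch size one. If $\alpha$ exceeds $\tau^3$ by logarithmic factors and the pressure scale is small, the method crosses the boundary at its first transversal contact. For convex problems we determine how long feasibility lasts. At an acute corner, the logarithm of the first violation time has order $\sqrt{\tau^3/\alpha}$, so the stepsize condition is sharp up to a constant. For a single constraint it has order $\tau^3/\alpha$, and its exact constant is an integral of the Airy function.

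## 1 Introduction

Stochastic constrained decision-making is commonly handled by updating a decision and a multiplier from the same noisy samples. RCML (Liu et al., 2026a) drives the decision with a projected pressure and lets the multiplier memory track that pressure at finite gain. Its analysis treats constraint noise as an error, to be reduced by filtering or by larger batches.

The experiments of that paper suggest another role for noise. On its linear program, the Residual-I variant has tail violation $4.3\times10^{-2}$ in the ordinary regime and $0.000$ in the high-noise regime. The runs differ in length, so this is only a hint. It raises a question: *can sampling noise alone prevent RCML from violating its constraints, and for how long?*

We answer it in three steps: 1) we rewrite the filter, pressure and memory as one queue per constraint; 2) we show that the average queue length acts as the gradient of a logarithmic barrier; 3) we identify the rare events that defeat this barrier.

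The contributions are as follows.

- We prove that every iterate is strictly feasible when $\alpha\lesssim\tau^3/\log^2(T/\tau)$ (Theorem 5.1). The result allows several nonconvex constraints, any fixed filter gain, and values and Jacobians computed from the same sample. A converse holds above the cubic scale (Proposition 5.3).

- For a convex problem with one constraint, multiplier $u^\star>0$ and noise variance $\sigma_\star^2$ at the solution, we prove that the first violation time satisfies
$$\log T_{\rm viol}\sim\mathcal A\,\frac{\sigma_\star^4}{(u^\star)^4\|\nabla c(x^\star)\|^2}\,\frac{\tau^3}{\alpha},$$
where $\mathcal A\approx0.11$ is a universal Airy integral (Theorem 5.5). At fixed stepsizes, doubling the batch size therefore divides $\log T_{\rm viol}$ by four.

- At an acute corner we prove $\log T_{\rm viol}\asymp\sqrt{\tau^3/\alpha}$ (Theorem 5.6). Both the cube and the squared logarithm in the safety condition are thus necessary.

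## 2 Related Work

Three lines of work bear on the question: sampled multiplier updates, methods designed to remain feasible, and queueing theory.

**Multiplier updates under noisy feedback.** Liu et al. (2026a) bound the residual of RCML up to a noise floor. The closest work is Liu et al. (2026b). It characterizes when sampling displaces a KKT equilibrium of the mean dynamics, gives an example with a stable strictly feasible equilibrium, and removes the bias by recursive estimation. Neither paper controls feasibility along the trajectory. Virtual-queue methods bound the time average of signed constraint values (Yu et al., 2017), and tightening makes this average nonpositive (Akhtar et al., 2021). Such guarantees permit infeasible iterates.

**Feasibility of all iterates.** LB-SGD (Usmanova et al., 2022) uses an explicit barrier, adaptive steps and large batches. Usmanova and Levy (2025) obtain a safe primal–dual method from a large initial multiplier, confidence bounds and certified safe balls. RCML has none of these safeguards. We know of no earlier guarantee that a plain stochastic multiplier iteration, started from zero, keeps every iterate feasible. Our potential in Theorem 5.1 adapts the LB-SGD argument on the product of nearly active slacks.

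**Queues and rare events.** Squaring a queue recursion to compute its mean is due to Kingman (1962). Congestion prices appear as penalty functions in Kelly et al. (1998). The asymmetry between upper and lower deviations of a queue average is studied by Duffy and Meyn (2010) and Blanchet et al. (2013), and it underlies our two exponents. Airy functions enter Brownian area problems through Kac (1946). We also use exponential drift bounds (Hajek, 1982) and the exit-time viewpoint of Freidlin and Wentzell (2012). In our setting the queues control their own drifts, and a violation occurs exactly when one of these drifts becomes positive.

## 3 Problem Statement and Preliminaries

### 3.1 Stochastic Constrained Problem

Consider
$$\min_{x\in\mathbb R^d}f(x)\quad\text{s.t.}\quad c_i(x)\le0,\quad i=1,\dots,m.$$
Write $s_i=-c_i$ for the slacks, $J$ for the constraint Jacobian and $\mathcal C$ for the feasible set. At iteration $k$ the method observes estimates $\hat g_k,\hat c_k,\widehat J_k$ of $\nabla f,c,J$ at $x_k$. Let $\mathcal F_k$ be the history before these observations, $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, and $\varepsilon_k=\hat c_k-c(x_k)$. We assume the following.

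- **(A1)** The functions $f,c_i$ have locally Lipschitz gradients, $\mathcal C$ is compact, and $c(x_0)<0$.
- **(A2)** There are $\bar s,C_{\rm MF}>0$ such that $\|p\|_1\le C_{\rm MF}\|J(x)^\top p\|$ for all $x\in\mathcal C$ and all $p\ge0$ supported on $\{i:s_i(x)\le\bar s\}$.
- **(A3)** When $x_k\in\mathcal C$, the three estimates are conditionally unbiased and bounded in norm by $H$. Also $\mathbb E_k\varepsilon_{k,i}^2=\sigma_i^2(x_k)$, where $\sigma_i^2$ is $C^1$ and positive on $\mathcal C$.

By compactness, (A2) is the Mangasarian–Fromovitz condition on $\mathcal C$. For convex constraints it follows from (A1). The three estimates may be correlated with one another.

### 3.2 The RCML Iteration

Take constant parameters $\alpha>0$, $0<\rho\le\bar\rho$ and $\beta,\gamma\in(0,1]$. Starting from $u_0=\tilde c_{-1}=0$, RCML performs
$$
\begin{aligned}
\tilde c_k&=(1-\gamma)\tilde c_{k-1}+\gamma\hat c_k,&\lambda_k&=[u_k+\rho\tilde c_k]_+,\\
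x_{k+1}&=x_k-\alpha(\hat g_k+\widehat J_k^\top\lambda_k),\qquad&u_{k+1}&=u_k+\beta(\lambda_k-u_k).
\end{aligned}\tag{1}
$$
This covers RCML-Core, Residual-I ($\gamma=1$) and Projected-ALM ($\beta=\gamma=1$). Define
$$\tau=\beta\rho,\qquad R=\tau^3/\alpha,\qquad T_{\rm viol}=\inf\{k:x_k\notin\mathcal C\}.$$

If constraint values were exact, induction would give $\tilde c_k\le0$ and $\lambda_k=u_k=0$ for $k<T_{\rm viol}$. The method would be unconstrained SGD until its first violation. Any protection before that time therefore comes from noise.

Constants written as $C$ or hidden in $O(\cdot)$ may depend on the data in (A1)–(A3), on $\gamma$ and on $\bar\rho$. Further dependence is stated where it occurs.

## 4 Methodology

### 4.1 Queue Form of the Pressure–Memory Loop

Set
$$q_k=u_k+\tau\frac{1-\gamma}{\gamma}\tilde c_{k-1},\qquad r_k=[-u_k/\rho-\tilde c_k]_+,\qquad b=\rho H/\gamma.$$
Unlike $\lambda_k$, the vector $q_k$ is $\mathcal F_k$-measurable.

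**Lemma 4.1 (Queue representation).** *For $k<T_{\rm viol}$, in each coordinate,*
$$q_{k+1}=q_k+\tau(\hat c_k+r_k),\quad 0\le r_k\le H,\quad|q_k-\lambda_k|\le b,\quad r_k>0\Rightarrow|q_k|\le b.\tag{2}$$
*For $a\le k\le T_{\rm viol}$, in each coordinate,*
$$-b\le q_k\le\max\{q_a,3b\}+\tau\max_{a\le j\le k}\sum_{t=j}^{k-1}\hat c_t.\tag{3}$$

*Proof.* We have $u_{k+1}-u_k=\tau(\tilde c_k+r_k)$ and $\hat c_k=\tilde c_k+\frac{1-\gamma}\gamma(\tilde c_k-\tilde c_{k-1})$, which give the recursion. Since $u_k\ge0$ and $|\tilde c_k|\le H$, we get $r_k\le H$, $|\lambda_k-u_k|\le\rho H$ and $|q_k-u_k|\le b-\rho H$. Also $r_k>0$ forces $\lambda_k=0$. This proves (2) and the lower bound in (3).

For the upper bound, let $j-1$ be the last time in $[a,k)$ with $q_{j-1}\le b$, and let $j=a$ if there is none. Then $q_j\le\max\{q_a,3b\}$ and $r_t=0$ on $[j,k)$. ∎

### 4.2 Time Scales

The following heuristic guides the proofs. At frozen slack $s$, Kingman's formula predicts a mean queue length of about $\tau\sigma^2/(2s)$. This is the force of a logarithmic barrier, and it balances the objective at $s\asymp\tau$. At that slack the queue needs about $\tau^{-2}$ steps to relax, during which the decision moves by about $\alpha\tau^{-2}$. The barrier has time to form if $\alpha\tau^{-2}\ll\tau$.

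To make this precise we use the Azuma–Hoeffding inequality. If martingale differences satisfy $|\xi_k|\le B_k$, with $B_k$ predictable and $\sum B_k^2\le V$ for a constant $V$, then
$$\mathbb P\Big(\Big|\sum\xi_k\Big|>\sqrt{2Vt}\Big)\le2e^{-t}.\tag{4}$$
We apply it to vectors coordinatewise.

## 5 Theoretical Analysis

Section 5.1 proves feasibility below the cubic scale, and Section 5.2 proves violation above it. Section 5.3 localizes the convex dynamics over exponentially long times. Sections 5.4 and 5.5 then determine the first violation time.

**Scope.** Theorem 5.1 and Proposition 5.3 need no convexity. Sections 5.3–5.5 concern convex problems in a small-stepsize limit.

### 5.1 Barrier Law and Feasibility of All Iterates

**Theorem 5.1 (Noise-induced feasibility).** *There are $\theta>0$ and $C$ such that every $\eta\in(0,1]$ admits a constant $K_\eta$ with the following property. Let $T\ge1$, $\delta\in(0,1)$ and $\ell=\log\frac{T}{\tau\delta}$, and suppose*
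$$\tau\le\frac1{K_\eta},\qquad\alpha\le\frac{\tau^3}{K_\eta\ell^2}.\tag{5}$$
*Then, with probability at least $1-\delta$:*

*(i) $c_i(x_k)\le-\theta\tau$ and $|q_{k,i}|\le C\ell$ for all $i$ and all $k\le T$.*

*(ii) There is a continuous piecewise linear curve $y$ on $[0,\alpha T]$ with $s_i(y)\ge\theta\tau$ and $\|y(t)-x_{\lfloor t/\alpha\rfloor}\|\le\eta\tau$, such that almost everywhere*
$$\dot y=-\nabla f(y)-J(y)^\top p+O(\rho),\qquad\Big|p_is_i(y)-\frac{\tau\sigma_i^2(y)}2\Big|\le\eta\tau.\tag{6}$$

*Proof.* We fix $\theta\le1/2$ in Step 5. It determines a constant $L=C_1/\theta\ge1$, after which we choose a large $M$ and set $K_\eta=2M^3$. Within this proof, $C$ and $O(\cdot)$ are independent of $\theta,L,M$. The symbol $\omega$ denotes any error bounded by $C_{\theta,L}\tau/M$. We take $M$ so large that each of the finitely many such errors is at most $\eta\theta\tau/2$.

*Step 1: stopping and concentration.* Divide time into blocks of length $N=\lceil M^2\ell^2/\tau^2\rceil$. Then $\alpha N\le\tau/M$. Let $a(k)$ be the start of the block containing $k$, and let $T'=N\lceil T/N\rceil\le e^{C\ell}$. Let $\zeta$ be the first $k$ at which, for some $i$, one of the following fails:
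$$s_i(x_k)\ge\theta\tau,\qquad|q_{k,i}|\le L\ell,\qquad\sum_{j=a(k)}^k|q_{j,i}|\le LN.\tag{7}$$
This is a stopping time. Before it, the sum of $q_{j,i}^2$ within a block is at most $L^2\ell N$.

By (4) and a union bound, with probability at least $1-\delta$ the following hold for all intervals $I\subset[0,\zeta\wedge T')$:
$$\Big\|\sum_{j\in I}\xi_j\Big\|\le C\sqrt{|I|\ell},\qquad\Big\|\sum_{j\in I}q_{j,i}\xi_j\Big\|\le CL\ell\sqrt N\ \text{ if $I$ lies in one block}.\tag{8}$$
Here $\xi_j$ is any of $\varepsilon_j$, $\hat g_j-\nabla f(x_j)$, $\widehat J_j-J(x_j)$ and $\hat c_{j,i}^2-\mathbb E_j\hat c_{j,i}^2$. We work on this event.

*Step 2: height and displacement.* For $k\le\zeta\wedge T'$, (3) and (8) give
$$|q_{k,i}|\le3b+\tau\sup_{n\ge0}\big(C\sqrt{n\ell}-\theta\tau n\big)\le C\ell/\theta.$$
So the second condition in (7) holds up to and including $\zeta\wedge T'$ if $C_1$ is large. For a block start $a$ and $a\le k\le(a+N)\wedge\zeta$, we also have
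$$\|x_k-x_a\|\le C\alpha\sum_{j=a}^{k-1}(1+\|q_j\|_1)\le CL\alpha N=\omega.\tag{9}$$

*Step 3: a pathwise Kingman identity.* Fix a constraint and drop its index. Take a block start $a$ and $a<k\le(a+N)\wedge\zeta\wedge T'$. Put $s=s(x_a)\ge\theta\tau$, $\nu=(k-a)/N$, and $\overline X=N^{-1}\sum_{j=a}^{k-1}X_j$ for any sequence $X$.

By (7)–(9),
$$\overline{\hat c}=-\nu s+\omega,\qquad\overline{q\hat c}=-s\bar q+\omega.$$
Summing (2) gives $\bar r=(q_k-q_a)/(\tau N)-\overline{\hat c}\le2s$. Consequently,
$$|\overline{qr}|\le2bs,\qquad\overline{(\hat c+r)^2}=\nu\sigma^2(x_a)+O(s).$$
Squaring (2) and summing gives
$$\frac{q_k^2-q_a^2}{2\tau N}=\overline{q\hat c}+\overline{qr}+\frac\tau2\overline{(\hat c+r)^2}.$$
The left side is $\omega$ by Step 2. Hence
$$s\bar q=\nu\,\frac{\tau\sigma^2(x_a)}2+O(\rho s)+\omega.\tag{10}$$
Since $|q_j|\le q_j+2b$, it follows that $\sum_{j=a}^k|q_j|\le CN/\theta$. For $k=a$ this bound follows from Step 2. Thus the third condition in (7) also holds up to and including $\zeta\wedge T'$ if $C_1$ is large.

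*Step 4: averaged dynamics.* On complete blocks ending by $\zeta\wedge T'$, let $y$ interpolate linearly between the values $y(\alpha a)=x_a$. By (9), $y$ is within $\omega$ of every iterate of the current block, so $s_i(y)\ge\theta\tau/2$. Replacing $\lambda_j$ by $q_j$ in (1) and using (7)–(9) gives
$$\dot y=-\nabla f(y)-J(y)^\top\bar q+O(\rho).$$
By (10), $\bar q_i=p_i+O(\rho)$, where $p_i=(\tau\sigma_i^2(x_a)/2+\omega)/s_i(x_a)$. Since $|p_i|\le C/\theta$, we obtain $p_is_i(y)=\tau\sigma_i^2(y)/2+\omega$. This proves (6) on these blocks. It also gives $|p_i-\tau\sigma_i^2(y)/(2s_i(y))|\le1$.

*Step 5: an invariant potential.* Let $\psi(t)=t-1-\log t$ for $t<1$ and $\psi(t)=0$ otherwise. Define the functions
$$P=\sum_i\frac{\sigma_i^2}2\psi(s_i/\tau),\qquad\pi_i=\frac{\sigma_i^2}2\Big[\frac\tau{s_i}-1\Big]_+,\qquad v=J^\top\pi.$$
Since $\psi(t)\le[1/t-1]_+$ and $\tau\le\bar s$, (A2) gives $P\le\|\pi\|_1\le C\|v\|$. Differentiation gives $\tau\nabla P=v+O(\tau\|v\|)$, and Step 4 gives $\dot y=-v+O(1)$. For small $\tau$, therefore,
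$$\tau\frac{d}{dt}P(y)\le-\tfrac12\|v\|^2+C\|v\|.$$
So $P(y)$ decreases whenever it exceeds a constant $P_*$ that is independent of $\theta,L,M$. Because $P(x_0)=0$ for small $\tau$, we have $P(y)\le P_*$ throughout. Choose $\theta$ so that $P\le P_*$ implies $s_i\ge2\theta\tau$ for all $i$.

If $\zeta\le T'$, then $s_i(x_{a(\zeta)})\ge2\theta\tau$, and (9) yields $s_i(x_\zeta)\ge\theta\tau$. All conditions in (7) would then hold at $\zeta$, a contradiction. Hence $\zeta>T'$. ∎

The feasible iterates also make progress on the objective.

**Corollary 5.2 (Accuracy).** *Take $\eta\le\frac12\min_{i,x\in\mathcal C}\sigma_i^2(x)$ and $\tau\log(1/\tau)\le\eta$. On the event of Theorem 5.1, with $p_i^\circ=\tau\sigma_i^2/(2s_i)$,*
$$\frac1T\sum_{k<T}\|\nabla f(x_k)+J(x_k)^\top p^\circ(x_k)\|^2\le C\Big(\frac1{\alpha T}+\eta^2+\rho^2\Big).$$
*If $f$ and the $c_i$ are convex and $f^\star$ is the optimal value, then also*
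$$0\le f(x_T)-f^\star\le\frac C{\alpha T}+C\rho\log\Big(2+\frac{\alpha T}\rho\Big).$$

*Proof.* Let $G=\nabla f+J^\top p^\circ$ and $\Psi=f-\frac\tau2\sum_i\sigma_i^2\log s_i$. Along $y$, the function $\Psi$ is bounded, $\nabla\Psi=G+O(\eta)$, and $\dot y=-G+O(\eta+\rho)$. Thus $\frac d{dt}\Psi(y)\le-\frac12\|G\|^2+C(\eta+\rho)^2$. Integrate and use $G(x_{\lfloor t/\alpha\rfloor})=G(y(t))+O(\eta)$.

In the convex case, (6) and $p\ge0$ give
$$\frac d{dt}\tfrac12\|y-x\|^2\le f(x)-f(y)+C\rho\qquad(x\in\mathcal C).$$
We apply the suffix-averaging argument of Shamir and Zhang (2013). Let $t_1=\alpha T$, and let $A(h)$ be the mean of $f(y)$ over $[t_1-h,t_1]$. Taking $x$ optimal gives $A(t_1)\le f^\star+C/t_1+C\rho$. Taking $x=y(t_1-h)$ gives $hA'(h)=f(x)-A(h)\ge-C\rho$. Integrate $A'$ from $h_0=\min\{\rho,t_1\}$ to $t_1$. Finally, $f(x_T)\le A(h_0)+C\rho$ because $\|\dot y\|\le C$. ∎

For fixed $\beta$, convex accuracy $\epsilon$ thus costs $\tilde O(\epsilon^{-4})$ samples, all taken at feasible points. With several constraints, the bounds of Usmanova et al. (2022) and Usmanova and Levy (2025) are $\tilde O(\epsilon^{-6})$ and $\tilde O(\epsilon^{-5})$, under weaker noise assumptions. We make no claim of minimax optimality.

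### 5.2 Violation at First Contact

**Proposition 5.3 (Failure above the cubic scale).** *Suppose the flow $\dot z=-\nabla f(z)$, $z(0)=x_0$, first activates a constraint at time $t^\dagger<\infty$, and $\langle\nabla c_i,\nabla f\rangle<0$ at $z(t^\dagger)$ for every active $i$. Let $\delta\in(0,1)$ and $\ell=\log\frac e{\alpha\delta}$, with $\alpha\le1$. There is a constant $K$ such that*
$$\rho\le\frac1K,\qquad K\tau^3\ell^2\le\alpha\le\frac1{K\ell}$$
*imply $T_{\rm viol}\le(t^\dagger+1)/\alpha$ with probability at least $1-\delta$.*

*Proof.* By continuity, we can choose $t_1\in(t^\dagger,t^\dagger+1)$ and $v,\varrho>0$ with two properties. First, the ball of radius $\varrho$ about $z(t_1)$ misses $\mathcal C$. Second, $\langle\nabla c_i(x),\nabla f(x)\rangle\le-3v$ whenever $x$ is within $\varrho$ of $z([0,t_1])$ and $s_i(x)\le v$.

Let $T=\lfloor t_1/\alpha\rfloor$. By (4), with probability at least $1-\delta$, the first bound in (8) holds before $T\wedge T_{\rm viol}$ for $\varepsilon_j$, for $\hat g_j-\nabla f(x_j)$, and for the inner products of the latter with $\nabla c_i(x_j)$. Suppose that $T_{\rm viol}>T$ on this event.

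Fix a small $\eta$ and take $K$ so large that $b\le\eta$. We prove $\|q_k\|_\infty\le\eta$ for $k\le T$ by induction. If this holds before $k$, Gronwall's inequality gives
$$\|x_j-z(\alpha j)\|\le C(\eta+\sqrt{\alpha\ell})\le\varrho/2\qquad(j\le k).\tag{11}$$
While $s_i(x_j)\le v$, each step then decreases $s_i$ by at least $2v\alpha$, apart from a martingale increment. So $n$ consecutive such steps decrease it by at least $v\alpha n-C\alpha\ell$. Follow $s_i$ from time $j$ until it exceeds $v$ or time $k$ is reached. Since $s_i(x_k)\ge0$,
$$s_i(x_j)\ge v\min\{1,\alpha(k-j)\}-C\alpha\ell\ge C^{-1}\alpha(k-j)-C\alpha\ell.$$
Now (3) and $\alpha\ell\le1$ give
$$|q_{k,i}|\le3b+\tau\sup_{n\ge0}\big(C\sqrt{n\ell}+C\alpha\ell n-C^{-1}\alpha n^2\big)\le3b+C\Big(\frac{\tau^3\ell^2}\alpha\Big)^{1/3}\le\eta$$
for large $K$. This closes the induction. By (11), $x_T$ lies in the infeasible ball, a contradiction. ∎

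For small $\rho$, this range includes the scaling $\beta\propto\alpha$ analyzed by Liu et al. (2026a).

### 5.3 Long-Time Localization for Convex Problems

From here on, $f$ and the $c_i$ are convex, the minimizer $x^\star$ is unique, and $u^\star$ is a KKT multiplier. We fix $\beta$ and $\gamma$, allow constants to depend on them, and take the limit
$$\tau\to0,\qquad R/\log^2(1/\tau)\to\infty,\qquad R\le1/\tau.\tag{12}$$
In particular, $b=O(\tau)$ and $\alpha\ge\tau^4$. We write $\Delta$ for a one-step increment.

Set $V_k^{x}=\|x_k-x\|^2+\frac\alpha\tau\|q_k\|^2$ and $V_k=V_k^{x^\star}$. Fix $\varrho\in(0,1)$ and let $k_0=\lceil1/(\alpha\tau)\rceil$. Theorem 5.1 and Corollary 5.2, with $T=k_0$ and $\delta=\tau$, show that
$$T_{\rm viol}>k_0,\qquad\min_is_i(x_{k_0})\ge\theta\tau,\qquad V_{k_0}\le\varrho/50\tag{13}$$
with probability tending to one. We condition on this $\mathcal F_{k_0}$-measurable event and define
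$$\varsigma=T_{\rm viol}\wedge\inf\{k\ge k_0:V_k>\varrho\}.$$

**Lemma 5.4 (Localization and return).**

*(i) For every fixed $K$, $\mathbb P(\varsigma\le e^{KR},\ \varsigma<T_{\rm viol})\to0$.*

*(ii) There is $K_0$, independent of $\varrho$, with the following property. Call $k\in[k_0,\varsigma)$ a return time if $u^{\star\top}s(x_k)\le K_0\tau$ and $\|q_k\|\le K_0$. Suppose that $\mathbb P(\varsigma\le k+\tau^{-5}\mid\mathcal F_k)\ge\pi$ at every return time, where $\pi$ is deterministic and $\log(1/\pi)=O(R)$. Then $\mathbb P(T_{\rm viol}\le\tau^{-6}/\pi)\to1$.*

*Proof.* For $k_0\le k<\varsigma$ we have $\alpha\|q_k\|^2\le\tau$ and $\lambda_{k,i}=|q_{k,i}|+O(\tau)$. Expand both squares in $V_{k+1}^x$, for $x\in\mathcal C$, and use convexity. The terms $q_k^\top c(x_k)$ cancel, and $q_k^\top r_k=O(\tau)$. This leaves
$$\mathbb E_k\Delta V_k^x\le2\alpha\Big[f(x)-f(x_k)-\sum_i|q_{k,i}|s_i(x)\Big]+C\alpha\tau.\tag{14}$$
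Also $|\Delta V_k^x|\le C\alpha(1+\|q_k\|)\le C\sqrt{\alpha\tau}$.

*(i)* By uniqueness, there is $\nu>0$ such that $f\ge f^\star+2\nu$ at feasible points whose squared distance from $x^\star$ is at least $\varrho/100$. Fix a strictly feasible $x$ with $\|x-x^\star\|^2\le\varrho/100$ and $f(x)\le f^\star+\nu$.

If $V_k\ge\varrho/50$, then either $f(x_k)\ge f^\star+2\nu$ or $\|q_k\|^2\ge\varrho\tau/(100\alpha)\to\infty$. In both cases (14) is at most $-\alpha(1+\|q_k\|)/C_\varrho$. Since $e^t\le1+t+t^2$ for $|t|\le1$, the process $\exp(\nu'V_k^x/\sqrt{\alpha\tau})$ is a supermartingale in this range for some $\nu'>0$.

A passage of $V_k$ from $\varrho/50+o(1)$ to $\varrho$ raises $V_k^x$ by at least $\varrho/2$. Its probability from a given starting time is therefore at most $\exp(-\nu'\varrho/(2\sqrt{\alpha\tau}))$. A union bound over starting times proves (i), because $1/\sqrt{\alpha\tau}=\sqrt R/\tau^2\gg R$.

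*(ii)* Take $x=x^\star+\tau(x_0-x^\star)$. Then $s_i(x)\ge\tau/C$ and $f(x)\le f^\star+C\tau$, while $f(x_k)-f^\star\ge u^{\star\top}s(x_k)$. For large $K_0$, (14) is thus at most $-\alpha\tau$ except at return times. The expected wait for a return time or for $\varsigma$ is at most $C/(\alpha\tau)\le C\tau^{-5}$. Repeated trials give $\mathbb E\varsigma\le C\tau^{-5}/\pi$. Markov's inequality and (i) finish the proof. ∎

### 5.4 One Constraint: The Airy Law

Let $z_1>z_2>\cdots$ be the zeros of the Airy function $\operatorname{Ai}$, and put $w=-\operatorname{Ai}'/\operatorname{Ai}$ on $(z_1,\infty)$. Let $z_*\approx-1.019$ be the largest zero of $\operatorname{Ai}'$. Define
$$\mathcal A=\frac38\int_{z_*}^\infty w'(z)^5\,dz\approx0.11.$$

**Theorem 5.5 (Exact exponent of the first violation).** *Let $m=1$ and $u^\star>0$, and write $\sigma_\star=\sigma(x^\star)$. In the limit (12),*
$$\frac{\log T_{\rm viol}}{R_\star}\to\mathcal A\quad\text{in probability},\qquad R_\star=\frac{\sigma_\star^4}{(u^\star)^4\|\nabla c(x^\star)\|^2}\,\frac{\tau^3}\alpha.$$

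*Proof.*

*Step 1: rescaling.* Set
$$S_k=\frac{u^\star s(x_k)}{\tau\sigma_\star^2},\qquad U_k=\frac{q_k}{u^\star},\qquad h=\Big(\frac{\tau\sigma_\star}{u^\star}\Big)^2,\qquad\xi_k=\frac{\tau\hat c_k}{u^\star}.$$
Write $o_\varrho(1)$ for $O(\sqrt\varrho)+o(1)$. For $k_0\le k<\varsigma$, (2) gives $\Delta U_k=\xi_k+\tau r_k/u^\star$, with
$$\mathbb E_k\xi_k=-hS_k,\qquad\mathbb E_k\xi_k^2=h(1+o_\varrho(1)),\qquad|\xi_k|\le C\tau.\tag{15}$$
Taylor expansion of $c$, together with $\nabla f(x^\star)=-u^\star\nabla c(x^\star)$ and $\lambda_k=q_k+O(\tau)$, gives
$$R_\star\mathbb E_k\Delta S_k=h\big[U_k-1+o_\varrho(1)(1+|U_k|)\big],\qquad R_\star|\Delta S_k|\le Ch(1+|U_k|)\le C\sqrt\tau.\tag{16}$$
The last bound uses $|q_k|\le\sqrt{\tau/\alpha}\le\tau^{-3/2}$. At return times, $S_k$ and $|U_k|$ are bounded by a constant $K_1$ independent of $\varrho$.

*Step 2: Airy eigenfunctions.* The equation $\operatorname{Ai}''=z\operatorname{Ai}$ gives $w'=w^2-z$. Since $\operatorname{Ai}$ is entire of order $3/2$ with only real zeros, its Hadamard factorization gives $w'=\sum_n(z-z_n)^{-2}$. Hence
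$$ww'=\tfrac12(1+w'')=\tfrac12-\sum_n(z-z_n)^{-3}.$$
This function has positive derivative, increases from $-\infty$ to $1/2$, and vanishes at $z_*$.

Fix $v>0$. For $S<1/(2v)$, let $z$ solve $w(z)w'(z)=vS$, and define
$$\kappa=w'(z)/v,\qquad\mu(S)=\kappa^3/2,\qquad\phi(S,U)=e^{SU}\operatorname{Ai}(z+\kappa U).$$
Using $S=\kappa w(z)$ and $\kappa^2z-S^2=-\kappa^3v$, we find
$$\tfrac12\phi_{UU}-S\phi_U=\mu\,(U-v)\phi,\qquad\phi_U(S,0)=0.\tag{17}$$
For $U\ge0$ we have $\phi>0$, and $\phi_U\le0$ because $w$ increases. Moreover, $\mu(S)\to0$ as $S\uparrow1/(2v)$. Integration by parts gives
$$\int_0^{1/(2v)}\mu\,dS=\frac1{2v^4}\int_{z_*}^\infty w'^3(w'^2+ww'')\,dz=\frac{\mathcal A}{v^4}.\tag{18}$$

*Step 3: strict super- and subsolutions.* Fix $0<S_1<1/(2v)$. For $S>S_1$, replace $\mu$ and $\phi$ by their values at $S_1$. On $S\ge-1$ and $U\ge-U_0$, with $U_0>0$ small, both are Lipschitz in $S$. On this set, $\phi$ and its first three $U$-derivatives are bounded, by the decay of $\operatorname{Ai}$.

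Define
$$\mathcal Lg=\tfrac12g_{UU}-Sg_U-\mu\,(U-1)g,\qquad g_\pm=\phi\pm\nu(1+e^{-U}).$$
By (17), $\mathcal L\phi=\mu(1-v)\phi-[S-S_1]_+\phi_U$. Uniformly for bounded $S$, we have $\mathcal L(1+e^{-U})\le-(1+U)/C$ for large $U$, while $\phi$ is bounded below for bounded $U$. Thus, for small $\nu$ and then small $U_0$, there is $\nu'>0$ such that
$$
\begin{aligned}
\mathcal Lg_+&\le-\nu'(1+|U|)&&\text{if }v>1,\ 0\le S\le S_1,\\
\mathcal Lg_-&\ge\nu'(1+|U|)&&\text{if }v<1,\ 0\le S\le K_1+1.
\end{aligned}\tag{19}
$$
We may also require $g_-\ge\nu'$ for $U\le K_1$. Note that $\partial_Ug_\pm(S,0)=\mp\nu$. Constants from this step onward may depend on $v,S_1,\nu$.

Put $I(S)=\int_0^S\mu$, $E_k=e^{-R_\star I(S_k)}$ and $W_k^\pm=E_kg_\pm(S_k,U_k)$. By (16),
$$E_{k+1}/E_k=1-\mu(S_k)R_\star\Delta S_k+o(h)(1+|U_k|).$$
Replacing $S_{k+1}$ by $S_k$ inside $g_\pm$ costs $o(h)(1+|U_k|)$, since $R_\star\to\infty$.

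If $r_k>0$, the whole increment of $U$ takes place within $O(\tau)$ of zero. Dropping $r_k$ therefore increases $g_+$ and decreases $g_-$. Taylor expansion in $\xi_k$, with (15) and (16), now gives
$$\pm\mathbb E_k\Delta W_k^\pm\le hE_k\big[\pm\mathcal Lg_\pm(S_k,U_k)+o_\varrho(1)(1+|U_k|)\big].$$
Choose $\varrho$ small. For small $\tau$, before $\varsigma$ and in the respective ranges of (19), we obtain
$$\mathbb E_kW_{k+1}^+\le W_k^+,\qquad\mathbb E_kW_{k+1}^-\ge(1+h/C)W_k^-.\tag{20}$$

*Step 4: lower bound on the violation time.* Take $v>1$. The function $g_+$ lies between two positive constants. By optional stopping, a run in $[0,S_1]$ that starts at time $j$ ends in a violation by time $\varsigma$ with conditional probability at most $Ce^{-R_\star I(S_j)}$.

By (13), a run starting at $k_0$ has $S_{k_0}$ bounded away from zero, so its contribution tends to zero. By (16), every later run starts at $S_j\ge S_1-1/R_\star$. Hence
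$$\mathbb P(T_{\rm viol}=\varsigma\le T)\le o(1)+CTe^{-R_\star I(S_1)}.$$
By (18), $I(S_1)$ approaches $\mathcal A$ as $S_1\uparrow1/(2v)$ and $v\downarrow1$. Together with Lemma 5.4(i), this proves the lower bound.

*Step 5: upper bound on the violation time.* Take $v<1$ and start at a return time. There $W^-\ge\nu'e^{-R_\star I(K_1)}$. Stop at $\varsigma$, when $S>K_1+1$, or after $n=\lceil\tau^{-4}\rceil$ steps, whichever comes first. Up to and including that time, $W^-\le C$. By (20), the process $W^-$ discounted by $1+h/C$ per step is a submartingale. Therefore
$$\nu'e^{-R_\star I(K_1)}\le C\,\mathbb P(\varsigma\text{ occurs within }n\text{ steps})+Ce^{-R_\star I(K_1+1)}+C(1+h/C)^{-n}.$$
The last two terms are negligible, since $I$ is strictly increasing and $nh\gg R$. Lemma 5.4(ii) thus applies with $\pi=C^{-1}e^{-R_\star I(K_1)}$.

Finally, $I(K_1)\le v^{-4}\mathcal A+K_1\mu(S_1)$ and $\log(1/\tau)=o(R)$. Letting $S_1\uparrow1/(2v)$ and then $v\uparrow1$ proves the upper bound. ∎

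The exponent depends on the sampling law only through $\sigma_\star^2$. It does not depend on the filter gain, on the gradient noise, or on how $\tau$ is split between memory gain and pressure scale.

### 5.5 Acute Corners and Sharpness

With one constraint, a violation requires the queue to remain unusually short for a long time. At an acute corner there is a cheaper route: one unusually long queue pushes the iterate through the neighboring constraint.

**Theorem 5.6 (Square-root exponent at a corner).** *Suppose $u_1^\star,u_2^\star>0$ and $\langle\nabla c_1(x^\star),\nabla c_2(x^\star)\rangle<0$. Suppose also that the conditional covariance $\Sigma_k$ of $\hat c_k$ is uniformly positive definite for $x_k\in\mathcal C$. Then there is $C$ such that, in the limit (12),*
$$\mathbb P\big(C^{-1}\sqrt R\le\log T_{\rm viol}\le C\sqrt R\big)\to1.$$

*Proof.* The lower bound is Theorem 5.1 with $\delta=\tau$. For the upper bound, choose $\varrho$ so that $\langle\nabla c_1(x),\nabla c_2(x')\rangle\le-v<0$ whenever $x,x'$ are within $\sqrt\varrho$ of $x^\star$. Start at a return time and relabel it as time $0$. At this time $s_1,s_2\le K_1\tau$ and $\|q\|\le K_1$ for a constant $K_1$.

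*Step 1: change of measure.* Let $n=\lceil\nu/\sqrt{\alpha\tau}\rceil$, with a small constant $\nu$ chosen below. Then $\tau^2n\sim\nu\sqrt R\to\infty$ and $\alpha\tau^2n^2\sim\nu^2\tau$. For a large constant $K$, define $\mathbb Q$ by the one-step densities
$$1+K\tau\,e_1^\top\Sigma_k^{-1}\varepsilon_k,\qquad k<n\wedge\varsigma,$$
where $e_1$ is the first coordinate vector. These are positive for small $\tau$. Under $\mathbb Q$, the conditional mean of $\varepsilon_k$ is $K\tau e_1$, and that of $\widehat J_k$ changes by $O(K\tau)$.

The likelihood ratio has second moment at most $(1+CK^2\tau^2)^n\le e^{CK^2\sqrt R}$. By Cauchy–Schwarz,
$$\mathbb P(\varsigma\le n)\ge\mathbb Q(\varsigma\le n)^2e^{-CK^2\sqrt R}.\tag{21}$$

*Step 2: the tilted trajectory.* We argue on $\{\varsigma>n\}$. The errors below are uniform in $k\le n$ and hold in $\mathbb Q$-probability, uniformly over the starting history.

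By Doob's inequality, the martingale part of $\tau\sum\hat c_j$ has size $O(\tau\sqrt n)=o(\tau^2n)$. Since all slacks are nonnegative, (3) gives
$$|q_{k,i}|=o(\tau^2n)\quad(i\ne1),\qquad|q_{k,1}|\le(K+o(1))\tau^2n.$$
In (1), the objective and the other queues therefore contribute $\alpha n\cdot o(\tau^2n)=o(\tau)$. The Jacobian error multiplying $q_{j,1}$ contributes $O(\alpha K\tau^2n(\sqrt n+K\tau n))=o(\tau)$. Hence
$$x_k-x_0=-\alpha\sum_{j<k}q_{j,1}\nabla c_1(x_j)+o(\tau).\tag{22}$$
In particular, $\|x_k-x_0\|\le(CK\nu^2+o(1))\tau$. Choose $\nu$, independently of $K\ge4K_1$, so that $s_1(x_k)\le K\tau/2$ for all $k\le n$. Then (2) gives
$$q_{k,1}\ge K\tau^2k/2-o(\tau^2n).$$
Substituting into (22) and expanding $c_2$ yields
$$s_2(x_n)\le\big(K_1-vK\nu^2/4+o(1)\big)\tau.$$
For large $K$ this is negative, which is incompatible with $\varsigma>n$. Thus $\mathbb Q(\varsigma\le n)\to1$.

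*Step 3: repeated trials.* By (21), Lemma 5.4(ii) applies with $\pi=e^{-C\sqrt R}$. Since $\log(1/\tau)=o(\sqrt R)$, the upper bound follows. ∎

### 5.6 Summary of the Theoretical Findings

The ratio $R=\tau^3/\alpha$ governs feasibility. When $R$ is smaller than an inverse squared logarithm and $\rho$ is small, RCML violates a constraint at its first transversal contact. When $R\gg\log^2(1/\tau)$, noise keeps it feasible for at least $e^{\sqrt R/C}$ iterations on every problem satisfying (A1)–(A3). Acute corners attain this order, so (5) cannot be relaxed by more than a constant factor in general. A single convex constraint permits the longer horizon $e^{(\mathcal A+o(1))R_\star}$.

## 6 Conclusion

Sampling noise charges the multiplier memory before any constraint is violated. Below a cubic stepsize threshold, this turns RCML into an interior-point method whose barrier is supplied by the data.

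The results have three limitations. First, they require bounded samples with nonvanishing constraint variance, and the proved margin can be exponentially small in the number of constraints. Second, they concern small stepsizes and do not give a quantitative account of the experiments that prompted the question. Third, they do not cover adaptive pressure scaling or residual-$\nu$PI correction. The exact exponent for several active constraints remains open.
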